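# Error Bounds and Rounding Methods for MAP Elimination Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination solves MAP if summation is performed before maximization. Orders that break this rule can have far smaller width, and the upper bounds they return are used to prune MAP search. This paper asks by what factor such an order can overestimate MAP.

We show that the answer is governed by a multicommodity flow from summation variables to the MAP variables that are eliminated too early. On polytrees the flow gives the exact exponent: with $d$ states per variable and flow value $\nu$, the worst case error is $\Theta(d^\nu)$. The exponent can be fractional, and it can be close to half of what conditioning on a minimum cut gives. In general networks with $n$ variables, the exponent exceeds the flow by a factor of at most $O(2^{\log^* n})$, and a factor of $\Omega(\log^* n)$ does occur.

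The polytree bound is constructive. We give a randomized method that converts the output of any elimination order into an instantiation meeting the bound in expected logarithm.

## 1 Introduction

MAP asks for the most probable instantiation of some of the variables of a Bayesian network, with the other unobserved variables summed out. Park [11] called an elimination order *valid* if it never maximizes over a potential that still mentions a summation variable. He showed that valid orders gain nothing by interleaving the two operations, and that they need exponential resources even on some polytrees.

Invalid orders turned out to be useful anyway. Park and Darwiche [12] showed that every order returns an upper bound on MAP, and they built a systematic search on these bounds (see also [15]). Later work provided variational and decomposition bounds [9, 13], and approximation schemes for networks in which both the treewidth and the number of states are bounded [7, 10].

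To our knowledge, the worst case error of an invalid order has not been determined. Exchanging one sum with one maximum costs at most the smaller of the two domain sizes. But an order makes many exchanges, and their costs do not simply multiply.

An invalid order lets a MAP variable see summation variables before its value is chosen. It gains only to the extent that information can travel between them, and each variable on the way carries a limited amount. This suggests a flow problem. In section 2 we show that the flow gives the exact error exponent on polytrees, and nearly gives it in every network. In section 3 we turn the polytree proof into an algorithm.

## 2 Elimination Error

We first fix notation and prove two elementary bounds, one from cuts and one from flows. Next, we study the distance between these bounds in the general case. We finish with the exact answer for polytrees.

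### 2.1 Elimination Review

After the evidence $\mathbf e$ is entered, a network is a product $\phi=\prod_f\phi_f$ of nonnegative potentials over the unobserved variables. We call $f$ the *scope* of $\phi_f$. Variable $V$ has $d_V\ge2$ states and belongs to at least one scope. For an instantiation $\mathbf x$ of the MAP variables, $\Pr(\mathbf x,\mathbf e)$ is the sum of $\phi$ over the *summation variables*, and $\mathrm{MAP}=\max_{\mathbf x}\Pr(\mathbf x,\mathbf e)$.

The *factor graph* joins each scope to its variables. The factor graph of a polytree is a forest. Conversely, any collection of potentials can be represented, up to scaling, by making the variables roots and giving each scope an observed child. If the factor graph is a forest, this network is a polytree.

We list the variables $V_1,\dots,V_n$ in the **reverse** of the elimination order, and say that $V_s$ *precedes* $V_t$ if $s<t$. Elimination returns
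$$U=Q_1Q_2\cdots Q_n\,\phi ,$$
where $Q_t$ maximizes over $V_t$ if it is a MAP variable and sums over it otherwise. Always $U\ge\mathrm{MAP}$ [12]. The *error* of the order is
$$R=\sup U/\mathrm{MAP},$$
where the supremum is over all potentials on the given scopes with $\phi\not\equiv0$. Normalization of the CPTs imposes no restriction here. A table can be scaled down, and the missing probability given to an extra state that the evidence rules out. Such states are not counted in $d_V$.

The *bucket* of $V$ is the set of variables in the product formed when $V$ is eliminated. It consists of $V$ and every later eliminated variable joined to $V$ by a path whose interior variables are eliminated before $V$ [14]. The *width* is the largest bucket size minus one.

A *violating path* is a path in the factor graph from a summation variable $Y$ to a MAP variable $X$, such that $Y$ precedes $X$ and $X$ is the only MAP variable on the path. By the description of buckets, an order is valid exactly when it has no violating path.

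A *cut* is a set of variables meeting every violating path. Let $\kappa$ be the minimum of $\sum_{V\in C}\ln d_V$ over cuts $C$. A *fractional cut* assigns weights $w_V\ge0$ so that every violating path has total weight at least 1. Let
$$\Phi=\min_w\sum_V w_V\ln d_V\ \le\ \kappa .$$
By linear programming duality, $\Phi$ is the largest total flow that can be sent along violating paths when $V$ has capacity $\ln d_V$. It can be computed to any precision in polynomial time, since the constraints on $w$ can be checked by shortest path computations.

### 2.2 Bounds from Cuts and Flows

**Theorem 1** $R\le e^{\kappa}$.

*Proof:* First suppose there is no violating path. Consider a summation variable $Y$ immediately followed by a MAP variable $X$. Let $A$ be the set of summation variables reachable from $Y$ without passing through a MAP variable, and let $\phi_A$ be the product of the potentials that mention $A$. Every MAP variable in $\phi_A$ precedes $Y$. So each variable from $Y$ onward occurs either only in $\phi_A$ or only in the remaining potentials. Since $Y$ is of the first kind and $X$ is of the second, their operators commute. Exchanging them creates no violating path, and repeating the exchange shows that $U=\mathrm{MAP}$.

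Now let $C$ be a cut, and write $\phi=\sum_{\mathbf c}\phi\,1_{\mathbf c}$, where $\mathbf c$ ranges over the instantiations of $C$. Sums and maxima are monotone and subadditive, so $U(\phi)\le\sum_{\mathbf c}U(\phi\,1_{\mathbf c})$. Fixing $C$ removes all violating paths. Each term therefore equals $\mathrm{MAP}(\phi\,1_{\mathbf c})$, which is at most $\mathrm{MAP}(\phi)$. □

**Theorem 2** *Suppose positive integers $m_P$ are assigned to the violating paths, with $\prod_{P\ni V}m_P\le d_V$ for every $V$. Then $R\ge\prod_Pm_P$. In particular, $R\ge2^{-n}e^{\Phi}$.*

*Proof:* Consider one path $P$. Give its variables $m_P$ states, and use 0/1 potentials that force them to be equal. Then $\mathrm{MAP}=1$. The variable of $P$ that comes first in the list is a summation variable, so $U=m_P$.

For several paths, let a state of $V$ have one coordinate for each path through $V$, and give unused states potential zero. Both $U$ and MAP are multiplicative over the coordinates, which proves the first claim.

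For the second, take a basic optimal flow $(a_P)$. It uses at most $n$ paths. On these, set $m_P=\lfloor e^{a_P}\rfloor\ge e^{a_P}/2$. □

These bounds already meet in two cases. The first includes the join tree bounds of [12], if the clusters are taken as the scopes.

**Corollary 3** *Suppose every variable has $d$ states, and let $\tau$ be the smallest size of a cut. Then $R=d^\tau$ if the order creates no fill-in edges, or if the factor graph is a forest whose scopes have at most two variables. On any polytree, $R\ge d^{\tau/2}$.*

*Proof:* Suppose there is no fill-in. Follow a violating path from its MAP end $X$ to the first variable $Y$ that precedes $X$. Then $Y$ is in the bucket of $X$, so the two share a scope. Cuts are therefore the vertex covers of the bipartite graph of such pairs. König's theorem provides $\tau$ disjoint pairs, and Theorems 1 and 2 apply.

For forests we use the greedy argument of [8]. Root each tree at a variable, and select a violating path whose top node is deepest. If that node is a variable, put it in the cut. If it is a scope, put its two neighbors on the path in the cut. Every path that shares a variable with the selected path is now met. Discard the paths that are met and repeat. The selected paths share no variables, and each contributes at most two variables to the cut. If scopes have at most two variables, the top node is never a scope, so each contributes one. □

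They also give a quantitative version of Park's lower bound. His polytree has MAP variables $X_1,\dots,X_k$ and a chain $S_0,\dots,S_k$, where $S_i$ has parents $S_{i-1}$ and $X_i$, and $S_k$ is observed.

**Corollary 4** *On this network with $d$ states per variable, the smallest error among orders of width at most $b\ge2$ lies between $d^{\lfloor k/(b+1)\rfloor}$ and $d^{\lceil k/(b-1)\rceil-1}$.*

*Proof:* Consider a window $X_i,\dots,X_{i+b},S_i,\dots,S_{i+b-1}$. If all its $S$ variables were eliminated before all its $X$ variables, the last of those $S$ variables would have $b+1$ MAP variables in its bucket. So every window contains a violating path, and there are $\lfloor k/(b+1)\rfloor$ disjoint windows.

For the upper bound, work from left to right in blocks of $b-1$ indices. For the indices $i$ of a block, first eliminate the variables $S_{i-1}$ in increasing order, and then the variables $X_i$. The width is at most $b$, and the chain variables between blocks form a cut. □

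### 2.3 Elimination Error in the General Case

The pairs that a cut must separate form a staircase. This pattern is called *triangle-cast* in network coding. Chekuri, Kamath, Kannan and Viswanath [4] bounded its flow-cut gap by a logarithm (see also [5]). We prove a much smaller bound in our undirected setting. As usual, $\log^*n$ is the number of times $\log_2$ must be applied to $n$ to reach a value of at most 1.

We need a notion of distance, which will also be used for polytrees. Give each variable $V$ an extra scope $e_V=\{V\}$ with constant potential 1. Fix a fractional cut $w$. The weight of a walk is the total weight of the variables it visits.

For a scope $f$ and $0\le t\le n$, consider the walks that start at a summation variable among $V_1,\dots,V_t$, visit no MAP variable, and end at $f$. Let $D_t(f)$ be their least weight, or 1 if there is no such walk of weight below 1. As an exception, set $D_t(e_Y)=0$ when $Y$ is a summation variable among $V_1,\dots,V_t$. Then $D_0\equiv1$, the values do not increase with $t$, and $D_t(e_X)=1$ for every MAP variable $X$.

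**Lemma 5** *If $V_s$ is a summation variable, then for each $t$ the values $D_t(f)$ with $f\ni V_s$ lie in an interval of length $w_{V_s}$. If $V_s$ is a MAP variable and $t\le s$, they lie in $[1-w_{V_s},1]$.*

*Proof:* For a summation variable with $s\le t$, the values lie in $[0,w_{V_s}]$. If $s>t$, a walk to one of its scopes extends through $V_s$ to any other. For a MAP variable with $t\le s$, appending $V_s$ to the walk gives a walk that contains a violating path. □

A *profile* of length $r$ is a nondecreasing function $F:\{0,\dots,r\}\to[0,1]$ with $F(0)=0$ and $F(r)=1$. A *label* for $F$ is an $\ell\in\{1,\dots,r\}$ with $F(\ell-1)<1$ and $F(\ell)>0$. We want to give nearby profiles the same label. The recursion below adapts one developed for private interior point selection [1, 3]. The rate $2^{\log^*}$ appears in that setting in [6].

**Lemma 6** *There is a random rule that labels all profiles of length $r$, such that any finite family of diameter at most $\delta$ in the maximum norm receives more than one label with probability at most $182\cdot2^{\log^*r}\delta$.*

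*Proof:* Let $r_0=4$ and $r_k=2^{r_{k-1}-1}$. We construct a rule for length $r_k$ with failure probability at most $\alpha_k\delta$. Shorter profiles can be padded with ones, and $r_k\ge r$ for $k=\log^*r$.

For $k=0$, draw $\theta$ uniformly from $(0,1)$ and return the first $\ell$ with $F(\ell)>\theta$. This gives $\alpha_0=3$.

For $k\ge1$, put $m=r_{k-1}-1$ and $\eta=1/(4(k+1)^2)$. For $0\le h\le m$, let $\Gamma_h$ be the set of multiples of $2^{m-h}$ in $[0,2^m]$, and let
$$g(h)=\max_{x\in\Gamma_h}\min\{F(x),1-F(x)\}.$$
Let $G(h)$ be $(g(h)-\eta)/(\frac12-2\eta)$ clipped to $[0,1]$, and let $G(m+1)=1$. This is a profile of length $r_{k-1}$. Obtain its label $h$ recursively.

Since $G(h-1)<1$, we have $g(h-1)<\frac12-\eta$. So there are unique consecutive points $a<b$ of $\Gamma_{h-1}$ with $F(a)<\frac12-\eta$ and $F(b)>\frac12+\eta$. If $h=m+1$, then $b=a+1$ is a label, and we return it.

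Otherwise we use a new random $\theta$, uniform in $(0,\eta)$ and common to all profiles. Return $a$ if $F(a)>\theta$. Failing that, return $b$ if $F(b)<1-\theta$. Failing both, return $(a+b)/2$. In the last case the midpoint is the only point of $\Gamma_h$ that can attain $g(h)>\eta$. In all three cases the returned point has $0<F<1$, so it is a label.

The map from $F$ to $G$ expands distances by at most $2/(1-4\eta)$. If $\delta\le2\eta$ and the whole family receives the same $h$, then it has the same $a$ and $b$. The two tests then split the family with probability at most $2\delta/\eta$. If $\delta>2\eta$, this last bound holds trivially. So we can take
$$\alpha_k=\frac{2\alpha_{k-1}}{1-(k+1)^{-2}}+8(k+1)^2 .$$
Since $\prod_{k\ge1}(1-(k+1)^{-2})=\frac12$ and $\sum_{k\ge1}(k+1)^22^{-k}=11$, we get $\alpha_k/2^k\le2(3+88)=182$. □

**Theorem 7** *For every network and order,*
$$\Phi-n\ln2\ \le\ \ln R\ \le\ \kappa\ \le\ O(2^{\log^*n})\,\Phi .$$

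*Proof:* Only the last inequality remains. Take an optimal $w$. Give each scope the profile $F_f(t)=\max\{0,1-2D_t(f)\}$ for $t\le n$, with $F_f(n+1)=1$. Label these profiles by Lemma 6.

Let $C$ contain the MAP variables of weight at least $\frac12$, and the summation variables whose scopes receive more than one label. By Lemmas 5 and 6, each $V$ is in $C$ with probability $O(2^{\log^*n})w_V$. It remains to show that $C$ is always a cut.

Suppose a violating path from $V_s$ to $V_t$ avoids $C$. Then $e_{V_s}$ and all scopes on the path have a common label $\ell$. The profile of $e_{V_s}$ equals 1 at $s$, so $\ell\le s$. By Lemma 5 the profile of the last scope equals 0 at $t$, so $\ell>t$. This contradicts $s<t$. □

One might expect the factor to be an artifact of the rounding, or of using cuts at all. In fact the error itself can exceed the flow by an unbounded factor.

**Theorem 8** *For arbitrarily large $n$ there are scopes and an order on $n$ variables such that, with any common number $d\ge2$ of states, $\Phi>0$ and*
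$$\ln R\ge\tfrac12(\log^*n-2)\,\Phi .$$

The construction combines many copies of a smaller instance, in the spirit of gap amplification for network coding [2]. Like the recursive lower bound of [3], it pays one exponentiation for each step.

*Proof:* An *$L$-system* has summation variables $Y_1,\dots,Y_k$, listed in that order, and $k$ MAP variables placed among or after them, none before $Y_1$. All variables take values in $\mathbb Z_d$. The potentials are indicators of homogeneous linear equations. There are *checks* on the $Y$ variables, and one *definition* $X=\lambda_X(Y)$ for each MAP variable. Let $\mathcal C$ be the solution set of the checks. We require that:

(a) on $\mathcal C$, each $X$ is a function of the $Y$ variables preceding it;

(b) on $\mathcal C$, the MAP variables together determine $Y$;

(c) every violating path contains at least $L$ summation variables.

By (a), $U\ge|\mathcal C|$, and by (b), $\mathrm{MAP}=1$. By (c), weight $1/L$ on each summation variable is a fractional cut, so $\Phi\le(k/L)\ln d$. A 1-system consists of $Y_1$ followed by $X=Y_1$.

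*The step from $L$ to $L+1$.* Let $m=2^{L+1}k$. For $j\in\{1,\dots,m\}^k$, let $j[s{\to}a]$ denote $j$ with coordinate $s$ replaced by $a$. The new summation variables are $W_s^j$, with *type* $s\le k$ and *index* $j$. We abbreviate
$$y_s^j=\sum_{a>j_s}W_s^{j[s\to a]} .$$
There are two kinds of new potentials. The *line checks* are $\sum_{a=1}^mW_s^{j[s\to a]}=0$. In addition, for every $j$ we make a *copy* with index $j$ of each old check and definition, replacing $Y_s$ by $y_s^j$ and $X$ by a new MAP variable $X^j$. In the scope of a copy, $Y_s$ is replaced by the variables in the sum $y^j_s$.

To list the variables, go through the nonempty strings of length at most $k$ over $\{1,\dots,m\}$ in dictionary order, with each string before its extensions. At a string of length $t$, first list all $W_t^j$ for which $j$ begins with the string. Then, for the same $j$, list all $X^j$ such that $X$ was preceded by exactly $Y_1,\dots,Y_t$.

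The line checks give $y_s^j=-\sum_{a\le j_s}W_s^{j[s\to a]}$. For $s\le t$, all these variables precede $X^j$. Since $y^j\in\mathcal C$, property (a) follows. The new MAP variables determine every $y^j$, and the $W$ variables are recovered as successive differences. This gives (b).

Any choice of $y^j\in\mathcal C$ for $j\in\{1,\dots,m-1\}^k$, with $y^j=0$ for the other $j$, comes from a solution. So the new solution set has at least $|\mathcal C|^{(m-1)^k}$ elements.

For (c), take a violating path from $W_s^i$ to $X^j$, with $t$ as above. Moving between a variable and a copy, or across a line check, changes only the coordinate of the index given by that variable's type. We claim that some summation variable on the path, other than the first, has type at most $t$. Suppose not.

- If $s>t$, the first $t$ coordinates never change. Then $W_s^i$ is listed at a proper extension of $j_1\cdots j_t$, and so after $X^j$.
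- If $s\le t$, the first scope on the path is not a line check, since the next variable would then have type $s$. It is a copy, so the first step strictly decreases coordinate $s$. After that step the first $t$ coordinates do not change. Thus $i$ and $j$ agree before coordinate $s$, and $j_s<i_s$. Again $W_s^i$ is listed after $X^j$.

Both cases contradict the path being violating, which proves the claim. From the variable of type at most $t$ onward, the types trace a walk to $X$ in the old system, and this walk contains a violating path. That portion has at least $L$ summation variables, so the whole path has at least $L+1$.

*The sizes.* The step replaces $k$ by $k'=km^k$. It multiplies the rate $(\log_d|\mathcal C|)/k$ by at least $(1-1/m)^k\ge1-2^{-L-1}$. The rate starts at 1, so it stays at least $\frac12$, and
$$\ln R\ge\tfrac k2\ln d\ge\tfrac L2\,\Phi .$$
Since $R>1$, there is a violating path and $\Phi>0$. Finally, $L\le k$ gives $k'\le2^{4k^2}$, and hence $12k'^2\le2^{12k^2}$. With $n=2k$ it follows that $\log^*n\le\log^*(12k^2)\le L+2$. □

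### 2.4 Elimination Error on Polytrees

Cuts and flows differ even on polytrees. Consider
$$U=\max_{x_1}\sum_{y_1}\cdots\max_{x_k}\sum_{y_k}\ \psi(y_1,\dots,y_k)\prod_{i}g_i(x_i,y_i),\tag{1}$$
with $k\ge2$ and $d$ states per variable. The violating paths have variables $Y_i,Y_j,X_j$ for $i<j$. A cut needs $k-1$ variables. But weight $\frac12$ on each $Y_i$ is a fractional cut, and a uniform flow shows that it is optimal. So far we know only that the exponent lies between $k/2$ and $k-1$.

The flow turns out to be the right answer.

**Theorem 9** *If the factor graph is a forest, then $R\le e^{\Phi}$ for every order.*

The idea is to view $U$ as the value of a strategy that chooses each MAP variable after seeing the variables preceding it. We replace the distribution this strategy generates by another one with the same marginals on the scopes, under which fixing the MAP variables loses little entropy. The use of conditional entropy to express MAP follows Liu and Ihler [9].

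*Proof:* Let $w$ be an optimal fractional cut. We keep the extra scopes $e_V$ and the distances $D_t$ of section 2.3. Entropies $H$ and mutual informations $I$ use natural logarithms.

*Step 1: the strategy.* Let $u_t=Q_{t+1}\cdots Q_n\phi$, a function of $V_1,\dots,V_t$. Generate the variables in the listed order. Draw a summation variable $V_t$ with probabilities $u_t/u_{t-1}$. Set a MAP variable to a fixed maximizer of $u_t$, so that $u_t/u_{t-1}=1$. Call the resulting distribution $q$. The ratios telescope, so $q=\phi/U$ on the support of $q$, and
$$\ln U=\mathbb E_q\ln\phi+H(q).$$

Now let $r$ be any distribution with the same marginal as $q$ on every scope, and let $\mathbf X$ be the MAP variables. Then $\mathbb E_r\ln\phi=\mathbb E_q\ln\phi$. Jensen's inequality gives $\ln\Pr(\mathbf x,\mathbf e)\ge\mathbb E_r[\ln\phi\mid\mathbf x]+H_r(V_1,\dots,V_n\mid\mathbf x)$. Averaging over $\mathbf x$,
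$$\mathbb E_r\ln\Pr(\mathbf X,\mathbf e)\ \ge\ \ln U-H(q)+H_r(V_1,\dots,V_n\mid\mathbf X).\tag{2}$$

*Step 2: gluing.* A *history* $h$ of length $t$ is an instantiation of $V_1,\dots,V_t$ with $q(h)>0$. Let $H_h$ denote entropy under $q(\cdot\mid h)$. For a set $K$ of scopes, let $V(K)$ be the variables it mentions, let $\deg_K V$ count its scopes that contain $V$, and let $M(K)$ be the MAP variables $X$ with $e_X\in K$. The Bethe entropy of $K$ is
$$B_h(K)=\sum_{f\in K}H_h(f)-\sum_{V\in V(K)}(\deg_KV-1)H_h(V).$$
A distribution $r$ on $V(K)$ *fits* $h$ if it agrees with $q(\cdot\mid h)$ on each scope in $K$. Its *deficit* is
$$\Delta_h(r)=B_h(K)-H_r\bigl(V(K)\mid M(K)\bigr).$$

Call a set of scopes connected if it is connected through shared variables. Suppose a connected $K$ is partitioned into connected parts $K_i$, with distributions $r_i$ that fit $h$. Because the factor graph is a forest, we can list the parts, starting from any one, so that each later part meets the earlier ones in exactly one variable. The *gluing* $r$ draws each part from $r_i$, conditioned on that variable. It has marginals $r_i$, it fits $h$, and it does not depend on the listing.

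The difference $\sum_iH(r_i)-H(r)$ is the sum of the entropies of the variables conditioned on. So is the difference $\sum_iB_h(K_i)-B_h(K)$. Also $H_r(M(K))\le\sum_iH_{r_i}(M(K_i))$. Therefore
$$\Delta_h(r)\le\sum_i\Delta_h(r_i).\tag{3}$$

*Step 3: the new distribution.* Fix $\theta\in(0,1)$. Let $O_t$ be the set of scopes with $D_t(f)>\theta$, and let $J_t$ be its complement. The sets $O_t$ shrink with $t$, and $O_0$ contains every scope. Each $e_X$ with $X$ a MAP variable stays in $O_t$ for all $t$.

For every history $h$ of length $t$ and every connected component $K$ of $O_t$, we define a distribution $r_K^h$ that fits $h$. For $t=n$ it is the point mass given by $h$. For $h$ of length $t-1$, a component $K$ of $O_{t-1}$ splits into two kinds of parts:

- A component $K'$ of $O_t$ receives the mixture $\sum_aq(V_t=a\mid h)\,r_{K'}^{ha}$.
- A single scope $f\notin O_t$ receives the marginal of $q(\cdot\mid h)$ on $f$.

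All of these fit $h$, and $r_K^h$ is their gluing. Finally, let $r^\theta$ be the product of the distributions $r_K^\emptyset$ over the components of $O_0$. It agrees with $q$ on every scope.

*Step 4: the total deficit.* Let $B_t(K)$ be the average of $B_h(K)$ over histories of length $t$ drawn from $q$. Let $\delta_t$ be the corresponding average of $\sum_K\Delta_h(r_K^h)$, where $K$ ranges over the components of $O_t$. Then $\delta_n=0$.

A single scope $f\notin O_t$ has $M(\{f\})=\emptyset$, so its deficit is zero. The conditional entropy of a mixture is at least the average of the conditional entropies of its members. With (3), these facts give
$$\delta_{t-1}\le\delta_t+B_{t-1}(O_t)-B_t(O_t).\tag{4}$$

Let $C_t=V(O_t)\cap V(J_t)$. Counting degrees shows that for every history $h$,
$$B_h(O_t)=B_h(O_0)-B_h(J_t)+\sum_{V\in C_t}H_h(V).\tag{5}$$
We also have
$$B_{t-1}(J_t)-B_t(J_t)\ge H_q(V_t\mid V_{<t}).\tag{6}$$
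To see this, root each component of $J_t$ at a variable. Its Bethe entropy is the entropy of the root plus the conditional entropy of each scope given its parent variable. Conditioning on $V_t$ increases none of these terms on average. If $V_t$ is a MAP variable, the right side of (6) is zero. Otherwise $e_{V_t}\in J_t$, so we may take $V_t$ as a root, and its term alone falls by $H_q(V_t\mid V_{<t})$.

Substitute (5) and (6) into (4), and sum over $t$. Since $B_n\equiv0$,
$$\delta_0\le B_0(O_0)-H(q)+\sum_t\sum_{V\in C_t}I_q(V;V_t\mid V_{<t}).$$
By definition, $\delta_0=B_0(O_0)-H_{r^\theta}(V_1,\dots,V_n\mid\mathbf X)$. So (2) gives
$$\ln U-\mathbb E_{r^\theta}\ln\Pr(\mathbf X,\mathbf e)\le\sum_t\sum_{V\in C_t}I_q(V;V_t\mid V_{<t}).$$

*Step 5: averaging.* Choose $\theta$ uniformly. The term for $V=V_s$ vanishes if $s<t$. If $s\ge t$, then $V$ is in $C_t$ only when $\theta$ separates the distances of two of its scopes. By Lemma 5 this has probability at most $w_V$. The chain rule gives $\sum_tI_q(V;V_t\mid V_{<t})=H_q(V)$. Hence
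$$\ln U-\mathbb E_\theta\mathbb E_{r^\theta}\ln\Pr(\mathbf X,\mathbf e)\ \le\ \sum_Vw_VH_q(V)\ \le\ \Phi .\tag{7}$$
Since $\Pr(\mathbf X,\mathbf e)\le\mathrm{MAP}$, the theorem follows. □

**Corollary 10** *Fix a polytree and an order, and let $\nu$ be the maximum flow along violating paths with unit capacities. With $d$ states per variable,*
$$2^{-n}d^{\,\nu}\le R\le d^{\,\nu},$$
*and $R=d^{\,\nu}$ for infinitely many $d$.*

*Proof:* Combine Theorems 2 and 9. If $b$ is a common denominator of an optimal unit flow and $d$ is a $b$th power, no rounding is needed in Theorem 2. □

In particular, the error of (1) is $\Theta(d^{k/2})$.

A single loop is enough to break Theorem 9. Take $k=3$ in (1), and let $g_2$ mention $Y_3$ as well. Every violating path still contains two $Y$ variables, so $\nu\le\frac32$. Let $g_1=1$, and let the other potentials enforce $y_1+y_2+y_3=0$, $x_2=y_2+y_3$ and $x_3=y_3$ modulo $d$. Then $\mathrm{MAP}=1$ and $U=d^2$.

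## 3 Approximating MAP

Theorem 9 says that on a polytree some instantiation comes within $e^\Phi$ of the computed bound. The distribution used in its proof is defined through exponentially many histories, but it can be sampled efficiently.

The algorithm computes $w$ and draws $\theta$. For each component $K$ of the factor graph, it picks a variable $V$, draws a value $z$ from $q(V)$, and calls the procedure of Figure 1 with the empty history. It returns the values assigned to the MAP variables.

```
Draw(K, h, V = z)
Given: a history h of length t, a component K of O_t,
       and the value z of one variable V of K.
Compute: values for all variables of K.

If t = n, copy the values from h and return.
Split K into components of O_(t+1) and single scopes outside O_(t+1).
List the parts, starting with one that contains V, so that each
    later part meets the earlier ones in one variable.
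For each part, with V' = z' its one assigned variable:
    if the part is a single scope f outside O_(t+1)
        Draw the variables of f from q(f | h, V' = z').
    else
        Draw a from q(V_(t+1) | h, V' = z').
        Draw(part, ha, V' = z').
```

Figure 1: Rounding an elimination bound on a polytree. The value $a$ only extends the history, and different parts extend it separately.

**Theorem 11** *On a polytree with $m$ scopes, counting the scopes $e_V$, the algorithm returns an instantiation $\mathbf x$ with*
$$\mathbb E\ln\Pr(\mathbf x,\mathbf e)\ge\ln U-\Phi .$$
*It uses $O(nm)$ posterior computations in a network whose treewidth is at most the width of the given order.*

*Proof:* We show by backward induction on $t$ that the procedure samples $r_K^h$ conditioned on $V=z$. This is immediate for $t=n$. A gluing can be sampled part by part, starting from any part, so it suffices to sample a mixture conditioned on $V'=z'$. Its member for the value $a$ fits $ha$, so it gives $V'=z'$ probability $q(V'=z'\mid ha)$. By Bayes' rule, the conditional probability of $a$ is $q(V_{t+1}=a\mid h,V'=z')$, as in the procedure. The output thus has distribution $r^\theta$, and (7) gives the guarantee.

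Each component of each $O_t$ is visited once, so there are $O(nm)$ draws. The conditional distribution of $V_t$ under $q$ can be read from the product formed when $V_t$ is eliminated, provided ties are broken using only that product. So $q$ is a Bayesian network whose families are the buckets. The given order eliminates this network with the same width, and every scope lies in one of its families. □

The loss $\ln U-\ln\Pr(\mathbf x,\mathbf e)$ is nonnegative. By Markov's inequality it is at most $\Phi+1$ with probability at least $1/(\Phi+1)$. Repeating the algorithm therefore finds such an instantiation in at most $\Phi+1$ expected trials, and comparison with $U$ certifies it.

## 4 Conclusion

The error of an invalid elimination order can be bounded before any table is examined. On polytrees, a linear program over the violating paths gives the exact exponent, and the bound can be rounded to an instantiation. With loops, the same program underestimates the exponent by a factor that is unbounded but grows more slowly than any fixed iterate of the logarithm. We have not determined where that factor lies between $\log^*n$ and $2^{\log^*n}$. The exact error for a small fixed number of states also remains open beyond the cases covered by Corollaries 3 and 10.
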